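\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\blnorm}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}

\title[Attainable convergence of restarted block GMRES]{A short proof of attainable convergence behavior for restarted block GMRES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
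Soodhalter showed that $\ell$ cycles of restarted block GMRES, with cycle length $M$ and block size $p$, can attain any nonincreasing sequence of $\ell M$ positive definite residual Gram matrices that decreases strictly at the restarts. We prove this in a few lines, by writing down the inverse of a suitable matrix of order $\ell Mp$. A second, independent construction also prescribes arbitrary nonzero eigenvalues and the Ritz values of the first $\ell M-1$ steps, subject only to a necessary condition on zero Ritz values. Nonzero Ritz values at the last step can be prescribed in place of the eigenvalues.
\end{abstract}

\maketitle

\section{Introduction}

Let block GMRES be applied to
\[
A\bX=\bB,\qquad A\in\C^{n\times n},\quad \bB\in\C^{n\times p},
\]
with zero initial guess and a restart after every $M$ steps. The main theorem of Soodhalter \cite[\S5.4]{S} says that, for $n=\ell Mp$, any nonincreasing sequence of $\ell M$ nonsingular block residual norms is attained by some pair $(A,\bB)$, provided that it decreases strictly at the restarts.

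The proof in \cite{S}, the only one we know for $p>1$, has three stages. It obtains a block Hessenberg matrix for each cycle from the unrestarted theory of \cite{KS}. It computes the last residual of each cycle in the Arnoldi basis, through a pseudoinverse. It then joins the Hessenberg matrices in a nonorthogonal basis. Our proof (Theorem~\ref{thm:main}) needs none of these stages. We take all the residuals to be tails of one block vector, and we take $A^{-1}$ to be a block shift in which every $M$th block column is replaced by such a tail. The only fact used about GMRES is its definition.

The assignment of eigenvalues and Ritz values is also discussed in \cite{S}. We treat it from scratch in Theorem~\ref{thm:ritz} and its corollaries. In order $\ell Mp$, the eigenvalues and the Ritz values of the very last step cannot in general both be prescribed (Remark~\ref{rem:both}). We show that either can be, if they are nonzero, and that one more block of unknowns allows both.

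\subsubsection*{Notation}
Bold capitals denote $n\times p$ block vectors, and $\bE_1,\bE_2,\dots$ are the block columns of the identity matrix. Spans and orthogonality of block vectors refer to their columns. We write $\succeq$ and $\succ$ for the Loewner order, and $G^{1/2}$ for the positive semidefinite square root of $G\succeq0$.

\subsubsection*{Organization of the paper}
Section~\ref{sec:background} gives the definitions and reviews earlier work. Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:ritz} adds Ritz values and eigenvalues, and Section~\ref{sec:conclusions} concludes.

\section{Restarted block GMRES and admissible convergence}\label{sec:background}

Let $\cK_j(A,\bR)\subseteq\C^n$ be the span of $\bR,A\bR,\dots,A^{j-1}\bR$. Started from the residual $\bR$, block GMRES produces at step $j$ the orthogonal projection of $\bR$ onto the orthogonal complement of $A\cK_j(A,\bR)$. There is \emph{no breakdown} up to step $j$ if $\dim\cK_{j+1}(A,\bR)=(j+1)p$.

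We number the steps of the restarted method consecutively, with residuals $\bR_0=\bB,\bR_1,\bR_2,\dots$. Throughout, a step $t\ge1$ is written as
\[
t=s+j,\qquad M\mid s,\qquad 1\le j\le M,
\]
so that $\bR_t$ is the $j$th residual of the cycle started from $\bR_s$.

\subsection{Admissible convergence behavior}
As in \cite{KS,S}, the block norm $\blnorm{\bR}$ of a block vector of rank $p$ is the upper triangular Cholesky factor of $\bR^*\bR$.

\begin{definition}\label{def:admissible}
Let $F_0,\dots,F_{N-1}\in\C^{p\times p}$ be upper triangular with positive diagonal, and put $G_t=F_t^*F_t$. The sequence is \emph{$M$-admissible} if
\[
G_0\succeq G_1\succeq\dots\succeq G_{N-1}\succ0
\]
and $G_{s-1}\succ G_s$ for every multiple $s$ of $M$ with $0<s<N$.
\end{definition}

For $N=\ell M$ this is the hypothesis of \cite[\S5.4]{S}, where $F_{(k-1)M+i}$ is written $F_i^{(k)}$. It allows partial or total stagnation at any step that does not end a cycle. Note that $\blnorm{\bR_t}=F_t$ is equivalent to $\bR_t^*\bR_t=G_t$.

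\subsection{Earlier constructions}
Greenbaum, Pt\'ak and Strako\v{s} \cite{GPS} attain any positive nonincreasing curve $f_t$ with unrestarted GMRES, for $p=1$. They give the right-hand side the coordinates $(f_{t-1}^2-f_t^2)^{1/2}$ in an orthonormal basis, and let $A$ act as a shift. Duintjer Tebbens and Meurant \cite{DM12} add Ritz values, by conjugating a companion matrix with a triangular matrix of polynomial coefficients. Kub\'inov\'a and Soodhalter \cite{KS} extend both results to blocks.

For restarted GMRES with $p=1$, Vecharynski and Langou \cite{VL} prescribe the norms at the ends of the cycles. They define $A$ by shifting a basis in which every $M$th vector is a restart residual. To secure linear independence, they make each cycle stagnate until its last step. Duintjer Tebbens and Meurant \cite{DM20} prescribe the norms inside the cycles as well, together with Ritz values and eigenvalues. They also give systems on which restarted and unrestarted GMRES have the same convergence history.

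Section~\ref{sec:main} combines the right-hand side of \cite{GPS} with the type of basis used in \cite{VL}. With this combination, linear independence is immediate for every $M$-admissible sequence and every $p$. Section~\ref{sec:ritz} uses the companion form of \cite{DM12,KS}, and handles the restarts by a divisibility condition on the polynomials.

\section{Prescribing the residuals of restarted block GMRES}\label{sec:main}

\begin{theorem}[Soodhalter {\cite[\S5.4]{S}}]\label{thm:main}
Let $N=\ell M$ and $n=Np$, and let $F_0,\dots,F_{N-1}$ be $M$-admissible. There are a nonsingular $A\in\C^{n\times n}$ and a $\bB\in\C^{n\times p}$ for which restarted block GMRES with cycle length $M$ gives $\blnorm{\bR_t}=F_t$ for $0\le t<N$, and $\bR_N=0$.
\end{theorem}

\begin{proof}
Put $G_N=0$ and $W_i=(G_{i-1}-G_i)^{1/2}$ for $1\le i\le N$. By hypothesis, $W_i$ is invertible when $M\mid i$. The tails
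\[
\bY_t=\sum_{i=t+1}^{N}\bE_iW_i,\qquad 0\le t\le N,
\]
satisfy $\bY_t^*\bY_t=\sum_{i>t}W_i^2=G_t$. Define
\[
S=\begin{bmatrix}\bS_0&\cdots&\bS_{N-1}\end{bmatrix},\qquad
\bS_t=\begin{cases}\bY_t&\text{if }M\mid t,\\ \bE_t&\text{otherwise.}\end{cases}
\]
For each multiple $s<N$ of $M$, the range of $S$ contains $\bE_{s+1},\dots,\bE_{s+M-1}$ and $\bY_s-\bY_{s+M}$ (recall that $\bY_N=0$). Hence it contains $\bE_{s+M}W_{s+M}$, and so $\bE_{s+M}$. Thus $S$ is invertible. Set
\[
A=S^{-1},\qquad \bB=\bY_0 .
\]
Then $A\bS_t=\bE_{t+1}$, so $A^j\bY_s=\bE_{s+j}$ for $1\le j\le M$. At step $j$, a cycle started from $\bY_s$ therefore removes from $\bY_s$ its components along $\bE_{s+1},\dots,\bE_{s+j}$, which leaves $\bY_{s+j}$. By induction on the cycles, $\bR_t=\bY_t$ for all $t\le N$.
\end{proof}

There is no breakdown before step $N$: the space $\cK_{j+1}(A,\bR_s)$ is spanned by the mutually orthogonal blocks $\bE_{s+1},\dots,\bE_{s+j},\bY_{s+j}$, which have rank $p$ when $s+j<N$. As an illustration, for $M=\ell=2$ the system is
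\[
A^{-1}=\begin{bmatrix}W_1&I&0&0\\W_2&0&0&0\\W_3&0&W_3&I\\W_4&0&W_4&0\end{bmatrix},
\qquad
\bB=\begin{bmatrix}W_1\\W_2\\W_3\\W_4\end{bmatrix}.
\]

\begin{remark}[Stagnation at a restart]\label{rem:mirror}
The strict inequalities cannot simply be dropped. For $p=1$, stagnation at the end of a cycle is mirrored at the start of the next \cite{DM20}. The version of this for a fixed direction $u\in\C^p$, stated in \cite[\S5.1]{S}, is not needed here, and it can fail. Take $p=2$, $M=1$, $\bB=[e_1,\ e_2]$ and $A=[e_3,\ e_2+e_4,\ e_4,\ e_1]$. Then $\bR_1=[e_1,\ (e_2-e_4)/2]$, so the first column stagnates in the first cycle. But the first column of $\bR_2$ is $(2e_1+e_2+e_4)/3$, whose norm is less than $1$.
\end{remark}

\section{Extension to Ritz values and eigenvalues}\label{sec:ritz}

This section does not use Section~\ref{sec:main}. All polynomials have coefficients in $\C^{p\times p}$. We say that $P$ has \emph{full degree} $i$ if it has degree $i$ and an invertible leading coefficient. For $P(\lambda)=\sum_i\lambda^iX_i$ put $P(A)\circ\bR=\sum_iA^i\bR X_i$, as in \cite{SG}. Then
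\begin{equation}\label{eq:product}
(PL)(A)\circ\bR=L(A)\circ\bigl(P(A)\circ\bR\bigr).
\end{equation}
The $j$th block GMRES residual from $\bR$ is the unique element of least Frobenius norm among the \emph{candidates} $L(A)\circ\bR$ with $\deg L\le j$ and $L(0)=I$.

The block companion matrix $\cC_P$ of a monic $P(\lambda)=\lambda^jI-\sum_{i<j}\lambda^iC_i$ maps $\bE_i$ to $\bE_{i+1}$ for $i<j$, and $\bE_j$ to $\sum_{i<j}\bE_{i+1}C_i$. Its characteristic polynomial is $\det P(\lambda)$; see \cite[Chapter~1]{GLR}.

If $\dim\cK_j(A,\bR)=jp$, there is a unique monic $P$ of degree $j$ with $P(A)\circ\bR\perp\cK_j(A,\bR)$. We call it the \emph{Ritz polynomial} of step $j$. The orthogonal compression of $A$ to $\cK_j(A,\bR)$ has the matrix $\cC_P$ in the basis $\bR,\dots,A^{j-1}\bR$. Its eigenvalues, the \emph{Ritz values}, are therefore the zeros of $\det P$.

\subsection{Residuals in terms of orthonormal polynomials}
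We use the block form of the classical kernel polynomial formula; compare \cite{F}, \cite[Proposition~3.2]{KS} and \cite[\S5.3]{S}. The general correspondence between block Krylov bases and orthonormal matrix polynomials is developed in \cite{RV}.

\begin{lemma}\label{lem:kernel}
For $0\le i\le t$ let $\Phi_i$ have full degree $i$, and suppose that the blocks $\bV_i=\Phi_i(A)\circ\bB$ satisfy $\bV_i^*\bV_k=\delta_{ik}I$. Put
\[
Z_i=\Phi_i(0),\qquad G=\Bigl(\sum_{i=0}^tZ_iZ_i^*\Bigr)^{-1},\qquad K=\sum_{i=0}^t\Phi_iZ_i^*G.
\]
Then $\bR=K(A)\circ\bB$ is the $t$th residual of unrestarted block GMRES, and $\bR^*\bR=G$.
\end{lemma}

\begin{proof}
The matrix $G$ exists because $Z_0$ is invertible. Since $K(0)=I$, the block $\bR=\sum_i\bV_iZ_i^*G$ is a candidate. Any $P$ of degree at most $t$ can be written as $\sum_i\Phi_iX_i$, and then
\[
\bR^*\bigl(P(A)\circ\bB\bigr)=G\sum_iZ_iX_i=GP(0).
\]
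The choices with $P(0)=0$ give $\bR\perp A\cK_t(A,\bB)$. The choice $P=K$ gives $\bR^*\bR=G$.
\end{proof}

The lemma shows which Ritz polynomials can occur. Consider a cycle with no breakdown up to step $t=s+j$, with Gram matrices $G_s,\dots,G_t$ and Ritz polynomials $P_{s+1},\dots,P_t$. Apply the lemma to the starting block $\bR_s$, with $\Phi_0=G_s^{-1/2}$ and $\Phi_i=P_{s+i}D_{s+i}$, where the invertible matrix $D_{s+i}$ normalizes $P_{s+i}(A)\circ\bR_s$. Comparing steps $j$ and $j-1$ gives
\[
\Delta_t:=G_t^{-1}-G_{t-1}^{-1}=P_t(0)D_tD_t^*P_t(0)^*.
\]
Hence the following condition, which for the unrestarted method goes back to \cite{KS}, is necessary:
\begin{equation}\label{eq:range}
\range P_t(0)=\range\Delta_t .
\end{equation}

\subsection{Generating the prescribed Ritz polynomials}
For $M$-admissible sequences, \eqref{eq:range} is also sufficient. We start from a companion matrix and change the basis so that polynomials of our choice become orthonormal. (Prescribing convergence through the choice of inner product also appears in \cite{MS}.) We choose them to be multiples of the residual polynomial at the preceding restart, so that restarting loses nothing.

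\begin{theorem}\label{thm:ritz}
Let $N\ge1$ and $n=Np$, and let $F_0,\dots,F_{N-1}$ be $M$-admissible. For each step $t=s+j<N$, let $P_t$ be monic of degree $j$ and satisfy \eqref{eq:range}. Let $Q$ be monic of degree $N$ with $Q(0)$ invertible. Then there are a matrix $A$ similar to $\cC_Q$ and a block vector $\bB$ for which restarted block GMRES with cycle length $M$ has
\begin{enumerate}
\item $\blnorm{\bR_t}=F_t$ for $0\le t<N$;
\item no breakdown, and Ritz polynomial $P_t$, at each step $1\le t<N$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The polynomials.} Put $Z_0=G_0^{-1/2}$ and $Z_t=\Delta_t^{1/2}$, so that $\sum_{i\le t}Z_i^2=G_t^{-1}$. By admissibility, $Z_s$ is invertible when $M\mid s$. The square matrices $Z_t$ and $P_t(0)$ have the same range, so $Z_t=P_t(0)D_t$ for some invertible $D_t$. Define recursively
\begin{equation}\label{eq:recursion}
\Phi_0=Z_0,\qquad K_t=\sum_{i=0}^t\Phi_iZ_iG_t,\qquad \Phi_t=K_sP_tD_t\quad(t=s+j).
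\end{equation}
By induction, $\Phi_t$ has full degree $t$ and $\Phi_t(0)=Z_t$. Indeed, if this holds up to index $s$, then $K_s(0)=I$, and $K_s$ has full degree $s$ because $Z_s$ is invertible. Both properties of $\Phi_t=K_sP_tD_t$ follow.

\emph{The system.} Let $T$ have the block columns $\Phi_t(\cC_Q)\circ\bE_1$, $0\le t<N$. These list the coefficients of the $\Phi_t$, so $T$ is block upper triangular and invertible. Set
\[
A=T^{-1}\cC_QT,\qquad \bB=T^{-1}\bE_1 .
\]
Then $\Phi_t(A)\circ\bB=\bE_{t+1}$. By Lemma~\ref{lem:kernel}, the unrestarted residuals are $\bY_t=K_t(A)\circ\bB$, and $\bY_t^*\bY_t=G_t$.

\emph{The restarts.} By \eqref{eq:recursion},
\[
K_t=K_sL_t,\qquad L_t=G_s^{-1}G_t+\sum_{i=s+1}^tP_iD_iZ_iG_t .
\]
Here $\deg L_t\le j$, and $L_t(0)=I$ because $K_t(0)=K_s(0)=I$. By \eqref{eq:product}, $\bY_t$ is a candidate at step $j$ of the cycle started from $\bY_s$. Every candidate $(K_sL)(A)\circ\bB$ at that step is also a candidate at step $t$ of the unrestarted method, and $\bY_t$ is the least of those. By induction on the cycles, $\bR_t=\bY_t$, which proves the first claim.

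\emph{The Ritz polynomials.} By \eqref{eq:product} and \eqref{eq:recursion}, $P_t(A)\circ\bR_s=\bE_{t+1}D_t^{-1}$, while $\bR_s$ lies in the span of $\bE_1,\dots,\bE_{s+1}$. Since the $P_t$ are monic, $\cK_{j+1}(A,\bR_s)$ is spanned by the mutually orthogonal rank-$p$ blocks $\bR_s,\bE_{s+2},\dots,\bE_{t+1}$, and $\cK_j(A,\bR_s)$ by all but the last. This proves the second claim.
\end{proof}

We now pass from polynomials to their zeros. Let $d_t=\dim\ker(G_{t-1}-G_t)$ be the number of independent directions that stagnate at step $t$. Since $\Delta_t=G_t^{-1}(G_{t-1}-G_t)G_{t-1}^{-1}$, the rank of $\Delta_t$ is $p-d_t$.

\begin{corollary}\label{cor:values}
Let $F_0,\dots,F_{N-1}$ be $M$-admissible and $n=Np$. For each step $t=s+j<N$, let $\Theta_t$ be a multiset of $jp$ complex numbers that contains $0$ at least $d_t$ times, and not at all if $d_t=0$. Then some pair $(A,\bB)$ attains the block norms $F_t$ and the Ritz values $\Theta_t$, and $A$ may have any $n$ prescribed nonzero eigenvalues. In the absence of breakdown, the condition on $\Theta_t$ is necessary.
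\end{corollary}

\begin{proof}
Take $Q$ diagonal, with the prescribed eigenvalues as the zeros of $\det Q$. Split $\Theta_t$ into $p$ groups of size $j$ so that exactly the first $m$ groups contain $0$, where $m\ge d_t$. Note that $m=0$ if $d_t=0$. Let $q_1,\dots,q_p$ be the monic scalar polynomials with these groups as zeros, and put
\[
P=\diag(q_1,\dots,q_p)+\sum_{i=1}^{m-d_t}e_ie_{i+1}^T .
\]
Then $P$ is monic, $\det P$ has the zeros $\Theta_t$, and $P(0)$ has rank $p-d_t$. So $P_t=UPU^*$ satisfies \eqref{eq:range} for a suitable unitary $U$, and Theorem~\ref{thm:ritz} applies. Conversely, \eqref{eq:range} gives $\dim\ker\cC_{P_t}=\dim\ker P_t(0)=d_t$, which forces the condition on $\Theta_t$.
\end{proof}

\subsection{The last step}
In the construction of \cite{S}, the last cycle ends in an invariant subspace. This corresponds to a particular choice of $Q$.

\begin{corollary}\label{cor:last}
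Let $N=\ell M$. In Theorem~\ref{thm:ritz} one may prescribe, in place of $Q$, any monic $P_N$ of degree $M$ with $P_N(0)$ invertible as the Ritz polynomial of step $N$, and have $\bR_N=0$. In particular, any $Mp$ nonzero Ritz values are possible at that step.
\end{corollary}

\begin{proof}
Let $s=N-M$. The polynomial $K_s$ in \eqref{eq:recursion} does not depend on $Q$, and its leading coefficient $J$ is invertible. Choose $Q=K_sP_NJ^{-1}$, which is monic of degree $N$ with $Q(0)$ invertible. Since $Q(\cC_Q)\circ\bE_1=0$, we have $Q(A)\circ\bB=0$, that is, $P_N(A)\circ\bR_s=0$. So $P_N$ is the Ritz polynomial of step $N$, and the candidate given by $P_NP_N(0)^{-1}$ is zero. For the last claim, take $P_N$ diagonal.
\end{proof}

\begin{remark}\label{rem:both}
For $n=\ell Mp$, the eigenvalues and the Ritz values of step $\ell M$ cannot in general both be chosen freely. If $\ell=1$, they are the same numbers. If $\ell=2$ and $M=p=1$, then $F_1/F_0$, the first Ritz value, the trace and the determinant fix the $2\times2$ Hessenberg form of $A$, and hence the second Ritz value. One more block of unknowns removes the obstruction. Corollary~\ref{cor:values} with $N=\ell M+1$ prescribes the eigenvalues, the Ritz values of all $\ell$ complete cycles, and the final block norm $F_{\ell M}$, where $0\prec G_{\ell M}\prec G_{\ell M-1}$.
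\end{remark}

\section{Conclusions and future work}\label{sec:conclusions}

Every $M$-admissible sequence of length $\ell M$ is attained by a matrix whose inverse can be read off from the square roots of the differences $G_{t-1}-G_t$. The recursion \eqref{eq:recursion} adds the Ritz polynomials allowed by \eqref{eq:range} and any nonzero eigenvalues. In both constructions, the strict decrease at a restart serves only to make one $p\times p$ block invertible, and neither argument depends on the cycles having equal length.

We have not treated breakdown of the block Arnoldi process, nor characterized the sequences that are attainable when a cycle ends in partial stagnation. Remark~\ref{rem:mirror} shows that the second question cannot be settled one direction at a time.

\begin{thebibliography}{99}

\bibitem{DM12} J.~Duintjer Tebbens and G.~Meurant, \emph{Any Ritz value behavior is possible for Arnoldi and for GMRES}, SIAM J. Matrix Anal. Appl. 33 (2012), 958--978.

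\bibitem{DM20} J.~Duintjer Tebbens and G.~Meurant, \emph{On the residual norms, the Ritz values and the harmonic Ritz values that can be generated by restarted GMRES}, Numer. Algorithms 84 (2020), 1329--1352. See also \emph{On the admissible convergence curves for restarted GMRES}, preprint NCMM/2014/23.

\bibitem{F} R.~W. Freund, \emph{Quasi-kernel polynomials and their use in non-Hermitian matrix iterations}, J. Comput. Appl. Math. 43 (1992), 135--158.

\bibitem{GLR} I.~Gohberg, P.~Lancaster and L.~Rodman, \emph{Matrix Polynomials}, Academic Press, 1982.

\bibitem{GPS} A.~Greenbaum, V.~Pt\'ak and Z.~Strako\v{s}, \emph{Any nonincreasing convergence curve is possible for GMRES}, SIAM J. Matrix Anal. Appl. 17 (1996), 465--469.

\bibitem{KS} M.~Kub\'inov\'a and K.~M. Soodhalter, \emph{Admissible and attainable convergence behavior of block Arnoldi and GMRES}, SIAM J. Matrix Anal. Appl. 41 (2020), 464--486.

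\bibitem{MS} P.~Matalon and N.~Spillane, \emph{Any nonincreasing convergence curves are simultaneously possible for GMRES and weighted GMRES, as well as for left and right preconditioned GMRES}, arXiv:2506.17193.

\bibitem{RV} M.~Rinelli and R.~Vandebril, \emph{Block Krylov subspaces and orthogonal matrix polynomials: a structural correspondence with applications to unitary matrices}, arXiv:2605.16954.

\bibitem{SG} V.~Simoncini and E.~Gallopoulos, \emph{Convergence properties of block GMRES and matrix polynomials}, Linear Algebra Appl. 247 (1996), 97--119.

\bibitem{S} K.~M. Soodhalter, \emph{Admissible and attainable convergence behavior with stagnation mirroring in restarted (block) GMRES}, arXiv:2509.17077.

\bibitem{VL} E.~Vecharynski and J.~Langou, \emph{Any admissible cycle-convergence behavior is possible for restarted GMRES at its initial cycles}, Numer. Linear Algebra Appl. 18 (2011), 499--511. Preprint version: arXiv:0907.3573.

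\end{thebibliography}

\end{document}
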